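# Eigenvector Jets in Laterally Inhibited Networks: A Sharp Threshold for the Inhibition Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Hebbian neurons that inhibit each other only within a radius R are expected to form "eigenvector jets", in which each neuron holds one eigenvector and each eigenvector occupies a hexagonal sublattice. This paper asks for which radii the objective function of such a network is actually minimized by eigenvectors.

For periodic triangular arrays with a common input and an integer radius, there is a sharp threshold. If R ≤ 4 and the inhibition is strong enough, the jets are optimal for every nonsingular input of dimension at least R². For every R ≥ 5 there is an open set of nearly white inputs for which, in large arrays, a fixed fraction of the neurons in every optimal state stays away from all eigenvectors. Stronger inhibition does not remove this effect.

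The main step shows that the packing bound in Turán's extremal problem for the lattice disc of integer radius R is attained exactly when R ≤ 4. For one weak component in white noise, mixed states improve the gain over the noise level by a factor that tends to 2√3/π for large radii.

**Keywords** Principal component analysis, Lateral inhibition, Eigenvector jets, Orthogonal representation, Turán's extremal problem.

## 1. INTRODUCTION

Principal component analysis (PCA) is a basic tool of sensor encoding, and simple neural circuits can carry it out. A normalized Hebbian neuron finds the first eigenvector of the input correlation matrix (Oja, 1982). Lateral inhibition makes further neurons respond to other directions (Földiák, 1989; Leen, 1991; Pehlevan & Chklovskii, 2015). In these models each neuron interacts with all the others. On a chip or in a sheet of nervous tissue, however, inhibition has a finite range.

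### 1.1 Eigenvector Jets

Brause (1996) restricted the inhibition of a symmetric PCA network to a radius R. In his simulations with small radii, each neuron converged to an eigenvector, and neighbours chose different ones. A geometrical argument then led him to a design for arbitrary R: place the neurons on a triangular lattice and give each of the first R² eigenvectors a hexagonal sublattice of spacing R.

This argument compares assignments of eigenvectors with each other. It presupposes that a neuron should hold an eigenvector at all. Let us examine this premise: *for which radii does local inhibition make eigenvectors optimal, whatever the input?*

Mixtures of eigenvectors are known to appear in fully connected networks near the coupling strength at which the PCA state loses stability (Leen, 1991). The mixtures found here have a geometrical cause. They persist for arbitrarily strong inhibition, and they beat a jet that is itself stable.

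### 1.2 Orthogonal Representations and Packing Bounds

After whitening, a state in which neighbours are decorrelated assigns orthogonal unit vectors to adjacent vertices of a graph. Such orthogonal representations were introduced by Lovász (1979). The total weight they can place on one direction is his theta number, which may exceed the size of a largest independent set.

On a lattice, this number is governed by Turán's extremal problem for positive definite functions. For its duality theory see Matolcsi and Ruzsa (2014) and Kolountzakis, Lev and Matolcsi (2025). Kolountzakis and Révész (2006) bounded the Turán constant by the reciprocal of the packing density and observed that equality holds for difference sets of tiles. The continuous disc was solved by Siegel (1935) and Gorbachev (2001).

For the lattice disc, the continuous result shows that the packing bound is strict when R ≥ 24 (Section 2.3). This paper decides the question for every integer radius and derives the consequences for the network. The main tool is an exact formula for any function that would attain the bound.

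## 2. THE LOCALLY INHIBITED MODEL

### 2.1 The Network and Its Objective Function

Let L be the triangular lattice with unit spacing, let R be a positive integer, and let

$$D=\{z\in L:\ |z|<R\}$$

be the inhibition disc. The N = M² neurons sit on the torus L/ML, where M ≥ 2R is a multiple of R. Distinct neurons x and y are *neighbours*, written x ∼ y, if x − y is represented by a point of D. As in Section 4.4 of Brause (1996), neurons at distance exactly R do not inhibit each other.

All neurons receive the same n-dimensional input. Its correlation matrix C has eigenvalues λ₁ ≥ … ≥ λₙ > 0 and orthonormal eigenvectors e₁, …, eₙ. A *state* is a family of unit weight vectors $w_x$, with output correlations $c_{xy}=w_x^TCw_y$. Brause's objective function, restricted to the existing connections, is

$$F=\frac{\beta}{4}\sum_x\sum_{y\sim x}c_{xy}^2-\frac12\sum_x c_{xx}. \tag{2.1}$$

A global minimum of F is called a *ground state*. Equivalently, it maximizes the score per neuron

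$$J=-\frac{2F}{N}=\frac1N\Big(\sum_x c_{xx}-\beta\sum_{\{x,y\}:\,x\sim y}c_{xy}^2\Big). \tag{2.2}$$

A *hexagonal jet* assigns the first R² eigenvectors, in any order, to the R² cosets of RL. Neighbours are then decorrelated, and J is the mean of the first R² eigenvalues.

### 2.2 The Threshold

**Theorem 1.** *Let R ≤ 4, n ≥ R² and β ≥ 10λ₁/λₙ². Then the hexagonal jets are ground states, and in every ground state all weight vectors are eigenvectors of C.*

**Theorem 2.** *For each R ≥ 5 there are δ > 0 and M₀ with the following property. Let M ≥ M₀, n ≥ |D|, β ≥ 1/λₙ, and*

$$0<\lambda_1-\lambda_n<\delta\lambda_n,\qquad \lambda_2-\lambda_n<\delta(\lambda_1-\lambda_n). \tag{2.3}$$

*Then in every ground state at least δN neurons satisfy*

$$\delta<(w_x^Te_1)^2<1-\delta. \tag{2.4}$$

Condition (2.3) describes one weak principal component over nearly white noise. It defines an open set of matrices, which includes matrices with distinct eigenvalues. Since λ₁ is simple, every eigenvector is parallel or orthogonal to e₁. Thus (2.4) keeps a neuron at a fixed distance from all eigenvectors, uniformly in β and M.

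### 2.3 An Extremal Problem for the Inhibition Disc

Call a real even function f on L *admissible* if it vanishes outside D, f(0) = 1, and

$$\hat f(\xi)=\sum_z f(z)\cos(\xi\cdot z)\ge0\quad\text{for all }\xi\in\mathbb R^2 .$$

The Turán constant T(R) is the maximum of Σf over all admissible f. The maximum exists because |f| ≤ 1.

**Theorem 3.** *T(R) = R² for R = 1, 2, 3, 4, and T(R) < R² for every integer R ≥ 5.*

If K ⊂ L has diameter less than R, then f(z) = |K ∩ (K+z)|/|K| is admissible, so T(R) ≥ |K|. Section 3.1 gives such sets with R² points for R ≤ 4. The upper bounds are proved in Appendices B to D.

We will also use the estimate

$$\frac{\pi}{2\sqrt3}R^2\le T(R)\le\frac{\pi}{2\sqrt3}\Big(R+\frac2{\sqrt3}\Big)^2. \tag{2.5}$$

The left side is the mean number of lattice points in a randomly placed open disc of diameter R, so some K is at least this large.

For the right side we use Siegel's theorem: a continuous positive definite function Φ on the plane that vanishes outside the disc of radius r about the origin satisfies ∫Φ ≤ πr²Φ(0)/4. Let V be the Voronoi cell of L, and put $\Phi=\sum_z f(z)(1_V*1_V)(\cdot-z)$. Then Φ(0) = √3/2, ∫Φ = (3/4)Σf and r = R + 2/√3, which gives the bound. It is below R² only for R ≥ 24.

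## 3. THE GROUND STATES

### 3.1 Small Radii

Let us write lattice points as [p,k] = (p, k√3/2), where k ∈ ℤ is the *row* and p ∈ ℤ + k/2. For R ≤ 4 there is a set K of m = R² mutual neighbours:

- For R = 1, take one point.
- For R = 2, take a unit rhombus, of diameter √3.
- For R = 3, take [p,0] with p = −1, 0, 1 and [p,±1] with p = −1/2, 1/2, 3/2. The diameter is √7.
- For R = 4, take the 19 points with |z| ≤ 2 and delete one corner from each of the three opposite pairs. The diameter is √13.

Apply inequality (A.1) of Appendix A to all N translates of K and add. Each neuron is counted m times, and each pair of neighbours at most m times. With κ = (m+3)λ₁/(4λₙ²), this gives

$$J\le\frac{\lambda_1+\dots+\lambda_m}{m}-\frac{\beta-2\kappa}{N}\sum_{\{x,y\}:\,x\sim y}c_{xy}^2 .$$

Since m ≤ 16, we have β > 2κ, so the jets are optimal. Any optimal state has $c_{xy}=0$ for all neighbours and attains equality in (A.1) on every translate of K. By Appendix A, its weights are eigenvectors. This proves Theorem 1.

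### 3.2 Sharing the First Component

In a jet, one neuron out of R² carries all of e₁. Now let us construct a state in which every neuron carries an equal part of it.

Define $T_M$ like T(R), but require $\hat f(\xi)\ge0$ only at the frequencies of the torus. Since D embeds in the torus, we still have |f| ≤ 1. Clearly $T_M\ge T(R)$. The torus frequencies become dense as M grows, so every limit of maximizers is admissible. Hence $T_M\to T(R)$.

The number $T_M$ is the value of a linear program with (|D|−1)/2 variables. A basic optimal solution of its dual consists of at most (|D|−1)/2 positive multipliers $\mu_\xi$ with

$$1+\sum_\xi\mu_\xi\cos(\xi\cdot z)=\begin{cases}T_M,& z=0,\\ 0,& z\in D\setminus\{0\}.\end{cases}$$

For n ≥ |D| we can therefore define, in the eigenvector basis,

$$v_x=T_M^{-1/2}\Big(1,\ \big(\sqrt{\mu_\xi}\cos\xi\cdot x,\ \sqrt{\mu_\xi}\sin\xi\cdot x\big)_\xi,\ 0,\dots,0\Big).$$

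These are unit vectors, neighbours are orthogonal, and $(v_x^Te_1)^2=1/T_M$.

Put $w_x=C^{-1/2}v_x/|C^{-1/2}v_x|$. Then $c_{xy}=0$ for neighbours and $c_{xx}=1/(v_x^TC^{-1}v_x)$. If λₙ = 1 and λ₁ = 1 + ε, we have $v_x^TC^{-1}v_x\le1-\varepsilon/((1+\varepsilon)T_M)$. Thus, for every β, this state has

$$J\ge1+\frac{\varepsilon}{(1+\varepsilon)T_M}. \tag{3.1}$$

### 3.3 Large Radii

Let R ≥ 5. By Theorem 3, the number

$$\delta=\tfrac15\big(1/T(R)-1/R^2\big)$$

lies in (0, 1/5). Choose M₀ such that $1/T_M\ge R^{-2}+4\delta$ for M ≥ M₀.

Replacing C by C/λₙ and β by βλₙ does not change the ground states. So we may assume λₙ = 1, β ≥ 1 and λ₁ = 1 + ε with 0 < ε < δ. By eqn (3.1), a ground state has

$$J\ge1+\varepsilon(R^{-2}+3\delta). \tag{3.2}$$

Write $q_x=(w_x^Te_1)^2$. Let A be the set of neurons with $q_x\ge1-\delta$, and let B be the set satisfying (2.4). By (2.3), $c_{xx}\le1+\varepsilon\delta+\varepsilon q_x$. Therefore

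$$\sum_xc_{xx}\le N(1+2\varepsilon\delta)+\varepsilon|A|+\varepsilon|B| .$$

Suppose that A contains b pairs of neighbours. Each such pair has $|c_{xy}|\ge\lambda_1(1-\delta)-\lambda_2\delta\ge1/2$, so it lowers NJ by at least β/4 ≥ ε.

Deleting at most b neurons from A leaves a set without neighbours. This set lifts to a periodic packing of discs of diameter R. No such packing is denser than the hexagonal one (Fejes Tóth, 1942), so |A| − b ≤ N/R². Consequently

$$J\le1+\varepsilon\big(R^{-2}+2\delta+|B|/N\big).$$

Comparison with (3.2) gives |B| ≥ δN. This proves Theorem 2.

## 4. THE NETWORK BEYOND THE THRESHOLD

### 4.1 The Size of the Gain

How much is lost by insisting on eigenvectors?

**Proposition 4.** *Let C = I + εe₁e₁ᵀ with 0 < ε ≤ 1, and fix M, n ≥ |D| and β ≥ 1. The best state made of eigenvectors has J − 1 = ε/R². The ground states have $J-1=\varepsilon/T_M+o(\varepsilon)$ as ε → 0.*

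*Proof.* For a state made of eigenvectors, the count of Section 3.3 gives N(J−1) ≤ ε(|A|−b) ≤ εN/R². A jet attains this value.

For ground states, the lower bound is eqn (3.1). Since J ≥ 1, the penalty term in (2.2) is O(ε). Every limit $(v_x)$ of ground states therefore has orthogonal neighbours. Put $u_x=(v_x^Te_1)v_x$ and $\sigma=\sum_x(v_x^Te_1)^2$, and let f attain $T_M$. Fourier expansion on the torus gives

$$\sigma=\sum_{x,y}f(x-y)\,u_x^Tu_y\ge\frac{T_M}{N}\Big|\sum_xu_x\Big|^2\ge\frac{T_M}{N}\sigma^2 .$$

Hence $\sigma/N\le1/T_M$. Since $J-1\le\varepsilon\sum_xq_x/N$, the upper bound follows. Q.E.D.

For weak signals and large arrays, the ratio of the two gains thus tends to R²/T(R). By (2.5), this number never exceeds 2√3/π ≈ 1.1027 and tends to it as R → ∞. The limit is the reciprocal of the density of the hexagonal disc packing.

### 4.2 The Stability of the Jets

The failure in Theorem 2 cannot be detected by perturbing a jet.

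**Proposition 5.** *Let C have distinct eigenvalues, n ≥ m = R² and β ≥ 1/λₘ. Then every hexagonal jet is a strict local minimum of F.*

*Proof.* For a neuron x holding $e_a$, use the components $\eta_{xk}$ of $w_x$ along $e_k$, k ≠ a, as local coordinates. In the quadratic part of 2F, this neuron contributes $\sum_k(\lambda_a-\lambda_k)\eta_{xk}^2$. Its connection to a neighbour y holding $e_b$ contributes $\beta(\lambda_b\eta_{xb}+\lambda_a\eta_{ya})^2$. There is no linear part, and the terms with k > m are positive.

For a < b ≤ m, the two cosets differ by a translation of length at most R/√3. This translation matches them by pairs of neighbours. Discard the nonnegative contributions of all other connections. With Δ = λ_a − λ_b, what remains splits into the forms

$$\Delta(\eta_{xb}^2-\eta_{ya}^2)+\beta(\lambda_b\eta_{xb}+\lambda_a\eta_{ya})^2 .$$

Each has a positive first diagonal entry and determinant Δ²(β(λ_a+λ_b) − 1) > 0. Q.E.D.

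This is the pairwise type of stability condition known from fully connected networks (Leen, 1991).

### 4.3 The Number of Components

Can mixing also reduce the number R² of input directions needed to decorrelate all neighbours? Here, and only here, we use the recent preprint on the sharpness of the planar Cohn–Elkies bound (OpenAI, 2026). It provides a radial Schwartz function g with nonnegative Fourier transform, g(z) ≤ 0 for |z| ≥ 1, and g(0) = (2/√3)∫g > 0.

**Proposition 6.** *If all neighbours are decorrelated, the weights span at least R² dimensions. If n = R², no such state has a larger score than the jets.*

*Proof.* Let $v_x=C^{1/2}w_x/\sqrt{c_{xx}}$ and $S=N^{-1}\sum_xv_xv_x^T$. Following Lovász (1979), we square the inner products and put $\rho(z)=N^{-1}\sum_x(v_x^Tv_{x+z})^2$.

This function is nonnegative, equals 1 at the origin and vanishes on the rest of D. Its Fourier coefficients are nonnegative, and its mean is tr S². By Poisson summation, $\sum_{z\in L}g(z/R)e^{i\xi\cdot z}$ is nonnegative for all ξ and at least R²g(0) for ξ = 0. Hence

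$$g(0)\ge\sum_{z\in L}g(z/R)\rho(z)\ge R^2g(0)\operatorname{tr}S^2 .$$

Since tr S = 1, the rank of S is at least R². If n = R², then S = I/n. In that case $c_{xx}\le v_x^TCv_x$ gives J ≤ (tr C)/n, which is the score of a jet. Q.E.D.

## 5. CONCLUSION

For strong inhibition on large periodic triangular arrays, hexagonal eigenvector jets are optimal for all nonsingular inputs of dimension at least R² exactly when the integer radius is at most 4. From radius 5 on, and with enough input dimensions, a weak principal component is encoded better by sharing it among the neurons. The jets remain locally stable, but they are no longer optimal.

These results concern the minima of the objective function. They do not show that learning from random weights reaches a mixed ground state, and they do not describe all inputs for which mixing is favoured when R ≥ 5.

## NOMENCLATURE

| Symbol | Meaning |
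|---|---|
| L, [p,k] | triangular lattice; its point at position p in row k |
| R, D | inhibition radius and inhibition disc |
| M, N | period of the array and number of neurons |
| C, λₖ, eₖ | input correlation matrix, its eigenvalues and eigenvectors |
| β | inhibition parameter |
| F, J | objective function and score per neuron |
| T(R), $T_M$ | Turán constant of D on the lattice and on the torus |
| E | number of rows k ≥ R that meet D |

## APPENDIX A: THE VARIANCE OF A FULLY CONNECTED GROUP

**Theorem:** *Let w₁, …, wₘ be unit vectors with m ≤ n. Put $c_{ij}=w_i^TCw_j$ and κ = (m+3)λ₁/(4λₙ²). Then*

$$\sum_ic_{ii}\le\lambda_1+\dots+\lambda_m+\kappa\sum_i\sum_{j\ne i}c_{ij}^2. \tag{A.1}$$

*If equality holds and $c_{ij}=0$ for all i ≠ j, then every $w_i$ is an eigenvector.*

**Proof:** Let $S=\sum_iC^{1/2}w_iw_i^TC^{1/2}/c_{ii}$. The matrix 2S − S² is bounded above by the orthogonal projection onto the range of S, which has rank at most m. By the maximum principle of Fan (1949),

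$$\operatorname{tr}C(2S-S^2)\le\lambda_1+\dots+\lambda_m .$$

Write $Cw_i=c_{ii}w_i+r_i$ with $r_i\perp w_i$, and let $z_i=\sum_{j\ne i}c_{ij}Cw_j/c_{jj}$. The trace equals

$$\sum_i\frac{|Cw_i|^2-(Cw_i)^Tz_i}{c_{ii}}=\sum_ic_{ii}+\sum_i\frac{|r_i|^2-r_i^Tz_i}{c_{ii}}-\sum_i\sum_{j\ne i}\frac{c_{ij}^2}{c_{jj}}. \tag{A.2}$$

We have $|r_i|^2-r_i^Tz_i\ge-|z_i|^2/4$. Since $|Cw_j|^2\le\lambda_1c_{jj}$ and $c_{jj}\ge\lambda_n$, we also have

$$|z_i|^2\le(m-1)\frac{\lambda_1}{\lambda_n}\sum_{j\ne i}c_{ij}^2 .$$

This gives (A.1) with the constant (m−1)λ₁/(4λₙ²) + 1/λₙ, which is at most κ. If all cross-correlations vanish, then $z_i=0$, and by (A.2) equality forces every $r_i=0$. Q.E.D.

## APPENDIX B: THE FORM OF A FUNCTION ATTAINING THE PACKING BOUND

Let d₁ = [1,0], d₂ = [−1/2,1] and d₃ = [−1/2,−1]. We describe a frequency ξ by the angles θⱼ = ξ·dⱼ/2, which sum to zero. Then

$$\xi\cdot[p,k]=2p\theta_1+k(\theta_2-\theta_3).$$

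We abbreviate sⱼ = sin Rθⱼ. The characters of L/RL correspond to the *nodes* θ = π(ℓ₁,ℓ₂,ℓ₃)/R, where the ℓⱼ are integers with sum zero.

For admissible f, the sum of $\hat f$ over these R² characters is $R^2\sum_{z\in RL}f(z)=R^2$. This gives the packing bound T(R) ≤ R².

**From now on, suppose that an admissible f has Σf = R².** By averaging, we may assume that f is invariant under the twelve symmetries of L that fix the origin.

The function $\hat f$ vanishes at all nontrivial nodes. Being nonnegative, it has zero gradient there, as in the equality analysis of Cohn and Elkies (2003). Its gradient also vanishes at 0, since it is even. Fourier inversion on L/RL gives, for every coset X of RL,

$$\sum_{z\in X}f(z)=1,\qquad\sum_{z\in X}zf(z)=0. \tag{B.1}$$

These equations determine f from its outermost rows. Let R, …, R+E−1 be the rows k ≥ R that meet D, and define

$$P_k(\theta)=4\sum_pf[p,R+k]\cos2p\theta,\qquad P(\theta,\varphi)=P_0(\theta)+2\sum_{k=1}^{E-1}P_k(\theta)\cos k\varphi .$$

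**Theorem:** *With the sum taken over the cyclic permutations of (1,2,3),*

$$\hat f=\frac1R\prod_{j=1}^3\frac{s_j}{\sin\theta_j}+\sum_{\rm cyc}s_2s_3\,P(\theta_1,\theta_2-\theta_3). \tag{B.2}$$

**Proof:** Let H be the open hexagon |k| < R, |p| + |k|/2 < R. Let h be the piecewise linear function on the triangulation by RL that equals 1 at the origin and 0 at all other vertices. It vanishes outside H. It satisfies (B.1), because its translates give barycentric coordinates. Moreover, Rh(z) counts the representations z = i₁d₁ + i₂d₂ + i₃d₃ with integers 0 ≤ iⱼ < R. Hence $\hat h$ is the first term of (B.2).

On the shifted lattice L + [0,R], put t[p,k] = f[p,R+|k|]. The tangents to the disc at [±R/2,R] show that t vanishes outside the rhombus

$$|p|+\tfrac32|k|<R/2. \tag{B.3}$$

Define on L

$$f_1(z)=t(z-[0,R])+t(z+[0,R])-t(z-[R/2,0])-t(z+[R/2,0]),$$

and let f₂ and f₃ be its rotations by 120° and 240°. Then

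$$\hat f_1=\hat t\cdot\big(2\cos R(\theta_2-\theta_3)-2\cos R\theta_1\big)=s_2s_3P(\theta_1,\theta_2-\theta_3).$$

This vanishes to second order at every node. Therefore r = f − h − f₁ − f₂ − f₃ satisfies (B.1) with both right sides equal to zero.

By (B.3), the set D∖H consists of six disjoint caps. The function f₁ agrees with f on the two caps |k| ≥ R, and the rest of its support lies in H. Thus r vanishes outside H. The points in which a coset of RL meets H are the vertices of a triangle, the ends of an edge, or a single point. They are affinely independent, so r = 0. Q.E.D.

Now let us extract inequalities from (B.2). We put

$$\tau(\varphi)=P(0,\varphi),\qquad\tau_k=P_k(0),$$

$$Q(\ell,\varphi)=(-1)^{\ell+1}P(\pi\ell/R,\varphi),\qquad a_\ell=(-1)^{\ell+1}P_0(\pi\ell/R).$$

**A summation identity.** Since t is even in each coordinate,

$$Q(\ell,\varphi+\pi\ell/R)=-4\sum_{p,k}t[p,k]\cos\Big(k\varphi+\frac{2\pi\ell}{R}\Big(p+\frac{k+R}2\Big)\Big).$$

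By (B.3), p + (k+R)/2 is an integer strictly between 0 and R. The sum over ℓ = 0, …, R−1 therefore vanishes. Taking also the mean over φ, we obtain

$$\sum_{\ell=1}^{R-1}Q(\ell,\varphi+\pi\ell/R)=\tau(\varphi),\qquad\sum_{\ell=1}^{R-1}a_\ell=\tau_0,\qquad a_\ell=a_{R-\ell}. \tag{B.4}$$

**The lines through the nodes.** On the line θ₁ = πℓ/R with 0 < ℓ < R, eqn (B.2) reads $\hat f=s_2^2\,Q(\ell,\theta_2-\theta_3)$. Hence Q(ℓ,·) ≥ 0. If E ≥ 2, averaging over E−1 equally spaced values of φ gives

$$a_\ell\ge2\,|P_{E-1}(\pi\ell/R)|. \tag{B.5}$$

On the line θ₁ = 0 we have $\hat f=s_2^2\,(\csc^2\theta_2-\tau(2\theta_2))$. Together with (B.4), this yields

$$0\le\tau(\varphi)\sin^2(\varphi/2)\le1. \tag{B.6}$$

**The nodes.** Let θ = πℓ/R + η with η₁ + η₂ + η₃ = 0. If no ℓⱼ is divisible by R, the first term of (B.2) is of third order in η. The quadratic part of $\hat f$ must be nonnegative, so

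$$A_1\eta_2\eta_3+A_2\eta_3\eta_1+A_3\eta_1\eta_2\le0,\qquad A_1=Q\big(\ell_1,\pi(\ell_2-\ell_3)/R\big), \tag{B.7}$$

with A₂ and A₃ defined cyclically.

At a node (0,ℓ,−ℓ) with 0 < ℓ < R, the first term of (B.2) adds csc²(πℓ/R) to A₁. The direction η = (2,−1,−1) then gives

$$\csc^2(\pi\ell/R)-\tau(2\pi\ell/R)\le4\,Q(\ell,\pi\ell/R). \tag{B.8}$$

## APPENDIX C: THE RADII OTHER THAN EIGHT

**Theorem:** *The function f of Appendix B does not exist if R ≥ 5 and R ≠ 8.*

**Proof:** Sum (B.8) over 0 < ℓ < R. With Σcsc²(πℓ/R) = (R²−1)/3 and eqn (B.4), we get

$$\frac{R^2-1}{3}\le R\tau_0+3\tau(0). \tag{C.1}$$

The polynomial τ has degree less than E, so τ₀ is its mean over the E points φ = (2j+1)π/E. At these points the values of csc²(φ/2) sum to E². Hence (B.6) gives τ₀ ≤ E.

Also by (B.6), the polynomial τ(φ)sin²(φ/2) − 1/2 has degree at most E and modulus at most 1/2. Bernstein's inequality for its second derivative at 0 gives τ(0) ≤ E². Thus

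$$R^2-1\le3RE+9E^2 .$$

If R ≥ 5E, the right side is at most 24R²/25, which is impossible for R > 5.

Row R+E−1 meets D, so R > (3+2√3)(E−1). This gives E = 1 for R = 5, 6, E ≤ 2 for R ≤ 12, and E ≤ 3 for R ≤ 19. It also gives R ≥ 5E whenever E ≥ 4. For R = 13 we have E = 2, because the shortest vector in row 15 has length exactly 13. So only R = 5, 7, 8, 9, 14 remain.

**R = 5.** Here Q(ℓ,·) = a_ℓ. By (B.4) and (B.6), 2a₁ + 2a₂ = τ₀ ≤ 1. Eqn (B.7) at the node (−4,2,2), with η = (2,−1,−1), gives a₁ = a₄ ≤ 4a₂. Hence a₁ ≤ 2/5. But (B.8) requires

$$2.89<\csc^2(\pi/5)\le\tau_0+4a_1\le2.6 .$$

**R = 7.** Row 8 meets D only at p = 0, so P₁ is the constant τ₁. By (B.4) and (B.5), τ₀ ≥ 12|τ₁|. By (B.6) at φ = π, τ₀ ≤ 1 + 2τ₁. Hence τ₁ ≤ 0.1 and τ₀ ≤ 1.2. But (C.1) requires

$$16\le10\tau_0+6\tau_1\le12.6 .$$

**R = 9.** Row 10 meets D at |p| ≤ 2. Let ψ be the even function on ℤ/9ℤ with the values 1, 1, 1, −2.4, −0.1 at 0, …, 4. Its discrete Fourier transform at 0, …, 4 is 0, 5.46…, 1.71…, −5.7, 3.01…. By Parseval's identity, (B.5) and (B.4),

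$$9\tau_1=\sum_{\ell=1}^8\hat\psi(\ell)P_1(\pi\ell/9)\le5.7\,\tau_0/2 .$$

By (B.6) at cos φ = −1/3, τ₀ ≤ 3/2 + 2τ₁/3. Hence τ₀ ≤ 135/71. But (C.1) requires

$$80/3\le12\tau_0+6\tau_1\le13.9\,\tau_0<26.5 .$$

**R = 14.** Here E = 3, and row 16 meets D at |p| ≤ 1. Therefore

$$\sum_{\ell=0}^{13}\big(1+2\cos(\pi\ell/7)\big)P_2(\pi\ell/14)=14\tau_2 .$$

The term ℓ = 0 equals 3τ₂, so (B.5) and (B.4) give 11τ₂ ≤ 3τ₀/2 ≤ 9/2. At φ = π/3 and φ = π, eqn (B.6) gives

$$\tau_0+\tau_1-\tau_2\le4,\qquad\tau_0-2\tau_1+2\tau_2\le1 .$$

With the weights 40/3 and 11/3, these add up to 17τ₀ + 6τ₁ − 6τ₂ ≤ 57. But (C.1) requires

$$65\le17\tau_0+6\tau_1+6\tau_2\le57+12\tau_2<62 .$$

Each case is contradictory. Q.E.D.

*Remark.* In particular, no 25 lattice points have diameter less than 5. Erdős and Fishburn (1996), as quoted by Balaji et al. (2019), list a lattice array with 25 points and ten distances. These therefore cannot be the ten lattice distances below 5.

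This can also be checked directly. A set of 25 points with diameter less than 5 would have rows of sizes (j,5,5,5,5,5−j), for some 0 ≤ j ≤ 5, in each of the three lattice directions. Its central second moment would be at least 42.5 along the rows and at most 42 across them. But these two moments have the same sum over the three directions.

## APPENDIX D: THE RADIUS EIGHT

**Theorem:** *The function f of Appendix B does not exist for R = 8.*

**Proof:** Here E = 2, and row 9 meets D at p = ±1/2, ±3/2. We can write

$$2P_1(\theta)=(u+v)\cos\theta+(u-v)\cos3\theta,\qquad\tau_1=u .$$

By (B.5), (B.4) and τ₀ ≤ E,

$$2(u^2+v^2)=4P_1(\pi/8)^2+4P_1(3\pi/8)^2\le(a_1+a_3)^2\le1 .$$

So |u| and |v| are less than 1.

Eqn (B.4), and eqn (B.6) at cos φ = −3/5, give

$$2a_1+2a_2+2a_3+a_4=\tau_0\le\tfrac54+\tfrac65u. \tag{D.1}$$

Eqn (B.8) with ℓ = 1, 2, 4 gives

$$4a_1\ge4+2\sqrt2-\tau_0-(2+3\sqrt2)u-2v, \tag{D.2}$$

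$$4a_2\ge2-\tau_0+4v,\qquad4a_4\ge1-\tau_0+2u. \tag{D.3}$$

At the node (1,2,−3) we have

$$A_1=a_1-\tfrac12u-\tfrac12(\sqrt2-1)v,\qquad A_2=a_2,\qquad A_3=a_3-\tfrac12u+\tfrac12(\sqrt2+1)v .$$

Thus eqn (B.7) with η = (3,−2,−1) gives

$$2a_1\le3a_2+6a_3-2u+(2+4\sqrt2)v. \tag{D.4}$$

Finally, at θ = (π/3, π/3, −2π/3), eqn (B.2) becomes

$$\hat f=-\tfrac18+\tfrac94\big(P_0(\pi/3)-2P_1(\pi/3)\big).$$

With γ = 3√2/8, we have

$$P_0(\pi/3)=(\tfrac12-\gamma)a_1-\tfrac14a_2+(\tfrac12+\gamma)a_3+\tfrac14a_4 ,$$

because both sides are linear in P₀ and agree on the basis 1, cos 2θ, cos 4θ, cos 6θ. Hence

$$(\tfrac12-\gamma)a_1-\tfrac14a_2+(\tfrac12+\gamma)a_3+\tfrac14a_4+\tfrac12u-\tfrac32v\ge\tfrac1{18}. \tag{D.5}$$

Eliminating a₃ by the equality in (D.1) turns (D.4) and (D.5) into

$$8a_1\le3\tau_0-3a_2-3a_4-2u+(2+4\sqrt2)v,$$

$$2\gamma a_1\le(\tfrac14+\tfrac\gamma2)\tau_0-(\tfrac34+\gamma)a_2-\tfrac\gamma2a_4+\tfrac12u-\tfrac32v-\tfrac1{18}.$$

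Now insert (D.3), and then the upper bound for τ₀ from (D.1). In the following, each decimal coefficient stands for an exact one from which it differs by less than 10⁻⁴. We obtain

$$a_1\le0.4219+0.2375u+0.5821v,\qquad a_1\le0.3440+1.3664u-2.6213v. \tag{D.6}$$

On the other hand, (B.5) with ℓ = 1, and (D.2) with (D.1), give

$$a_1\ge1.3066u+0.5412v,\qquad a_1\ge1.3946-1.8607u-0.5v. \tag{D.7}$$

Average the two bounds (D.6) with the exact weights 0.8902 and 0.1098. Average the two bounds (D.7) with the exact weights 0.7016 and 0.2984. The result is

$$0.4162+0.3615u+0.2305v\le a_1\le0.4133+0.3615u+0.2304v .$$

Since |u|, |v| < 1, the left side exceeds the right side by more than 0.002, even after allowing for the rounding. This contradiction completes the proof of Theorem 3. Q.E.D.
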